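# Avoiding the T-SVD can cost doubly exponentially many iterations in Internet traffic data recovery

Claude

*Autonomous unpublished manuscript*

The SRdTPD algorithm of Duan, Ling, Liu and Yang recovers a fourth-order traffic tensor by an ADMM in which two ridge regressions replace the T-SVD. In this study, we prove that this replacement can increase the number of iterations doubly exponentially. For each large $n$, we construct a nonnegative rank-one tensor and a set of entirely missing origin-destination pairs. For suitable parameters, the ADMM with T-SVD recovers the tensor to 1% in $O(n^4\log n)$ iterations, whereas SRdTPD has error at least 99% for $2^{2^{\Omega(n)}}$ iterations. This holds at every factor width and from every starting point in a prescribed ball. The network has $2^{O(n)}$ nodes for the Fourier transform, and $n^{O(1)}$ nodes for a small unitary perturbation of it. For the Fourier transform and any fixed parameters, reaching relative distance $\varepsilon$ from the minimizer can take $2^{\varepsilon^{-c}}$ iterations, against $O(\log(1/\varepsilon))$ with the T-SVD. For the same type of missing data, resetting a full-width factor at each iteration gives an SVD-free method of polynomial complexity. The lower bounds are worst-case statements for exact data and exact arithmetic.

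**KEYWORDS**

Internet traffic data recovery, tensor nuclear norm, ADMM algorithm, alternating ridge regression, iteration lower bound

## 1 Introduction

Traffic measurements on a network are often incomplete, and the missing values are commonly estimated from low rank and temporal regularity. Zhang et al. [1] combined these two properties in a matrix model. Li et al. [2] used the tensor nuclear norm (TNN), whose minimization calls for a tensor singular value decomposition (T-SVD) at each step. He et al. [3] avoided this decomposition by expressing the TNN through the Frobenius norms of two factors.

Duan et al. [4] carried this idea to fourth-order tensors and solved the resulting model by an alternating direction method of multipliers (ADMM), called SRdTPD. They proved that, for large enough penalties, its iterates are bounded and its cluster points are stationary. Since the purpose of the factorization is to save computation, it is natural to ask whether this theorem can be strengthened to a useful bound on the time needed to approach the minimizer, at least when the factors are wide.

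Several earlier results bear on this question. For alternating ridge regression in matrix completion, Hastie et al. [5] proved an $O(1/q)$ rate for a stationarity measure after $q$ iterations. Straszak and Vishnoi [6] gave special starting points from which iteratively reweighted least squares misses the optimum. Pesme and Flammarion [7] described how gradient flow on a diagonal factorization passes from saddle to saddle. The closest result is due to Du et al. [8], who designed a smooth function on which randomly initialized gradient descent needs exponential time. In their example, each saddle multiplies the waiting time by a constant.

In this study, we show that within the model of [4] each stage can *square* the waiting time. We compare SRdTPD with the same ADMM in which the factor step is replaced by singular value thresholding. All our results concern masks under which each origin-destination (OD) pair is either fully observed or fully missing.

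- With thresholding, the ADMM converges linearly for all penalties. An SVD-free variant that resets a full-width factor, and performs polynomially many inner sweeps, attains any prescribed accuracy at the same rate (Theorem 1).
- For suitable parameters, including some that satisfy the hypotheses of [4], SRdTPD can have recovery error at least 99% for $2^{2^{\Omega(n)}}$ iterations, while thresholding reaches 1% in $O(n^4\log n)$ iterations. The number of nodes is $2^{O(n)}$ for the discrete Fourier transform (DFT), and $n^{O(1)}$ for a slightly perturbed DFT (Theorem 2).
- For the DFT and every fixed choice of parameters, relative distance $\varepsilon$ from the minimizer can require $2^{\varepsilon^{-c}}$ iterations (Theorem 3).

Both lower bounds hold for every width, every number of inner sweeps, and every starting point in a ball that is fixed before the instance is chosen. We are not aware of an earlier doubly exponential bound for such methods. The idea of compounding delays comes from [8], and the use of a tridiagonal chain goes back to Nesterov [9, Section 2.1.2].

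Section 2 collects notation, and Section 3 states the model and the algorithms. Section 4 proves the basic estimates and the upper bounds. Section 5 constructs the hard instances and proves the lower bounds. Section 6 concludes.

## 2 Preliminary

Tensors are written in calligraphic letters. Traffic tensors lie in $\mathbb R^{n_1\times n_2\times N\times N}$. The last two indices are the origin $o$ and the destination $e$, both in $\mathbb Z_N$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the real part of the usual inner product. Let $F=N^{-1/2}(\exp(-2\pi\mathrm i\,fo/N))_{f,o}$ be the unitary DFT matrix.

**Definition 1.** We use transforms $L(\mathcal X)=\mathcal X\times_3L_3\times_4L_4$ with $L_3=F$ and $L_4=FO$, where $O$ is real orthogonal. The *slices* $X_l\in\mathbb C^{n_1\times n_2}$, $l\in\mathbb Z_N^2$, are the matrices obtained by fixing the last two indices of $L(\mathcal X)$. The product $\mathcal U*_L\mathcal V$ has slices $U_lV_l$, and the TNN is $\|\mathcal X\|_{*,L}=\sum_l\|X_l\|_*$.

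The theory in [4] allows all unitary transforms, and its experiments use $O=I$. Real tensors are those with $X_{-l}=\overline{X_l}$, a symmetry that all updates below preserve.

**Definition 2.** A set $\Omega$ of observed entries is a *pair mask* if membership in $\Omega$ depends only on $(o,e)$. Let $P_\Omega$ be the projection onto the observed entries, and let $P=I-P_\Omega$.

All masks below are pair masks. The slices of $P\mathcal X$ are then $\sum_{l'}\Pi_{ll'}X_{l'}$, where $\Pi$ is an orthogonal projection matrix of order $N^2$.

We use two standard facts. First, $\|C\|_*$ is the minimum of $(\|U\|^2+\|V\|^2)/2$ over $C=UV$, and it is attained at every width that is at least $\operatorname{rank}C$ [10]. Second, let $\mathsf D$ replace each singular value $\sigma$ of each slice by $(\sigma-1)_+$. Then $\mathsf D$ is the proximal map of the TNN [11]. Hence $\mathsf D$ is nonexpansive, and the convex function $\min_{\mathcal C}\{\|\mathcal C\|_{*,L}+\frac12\|\mathcal X-\mathcal C\|^2\}$ has gradient $\mathcal X-\mathsf D(\mathcal X)$ [12, Chapter 6].

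## 3 Model and algorithm

### 3.1 The model

Let $H$ and $K$ be the first-difference matrices for modes 1 and 2. For positive $\alpha_1,\alpha_2,\gamma$, define on each slice
$$A_1X=(\alpha_1H^\top H+\gamma I)X,\qquad A_2X=X(\alpha_2K^\top K+\gamma I).$$
These operators commute with $P$ and satisfy $\gamma I\preceq A_i\preceq(\gamma+4\alpha_i)I$. The SVD-free model of [4] is
$$\min_{\mathcal X,\mathcal U,\mathcal V}\ \tfrac12(\|\mathcal U\|^2+\|\mathcal V\|^2)+\tfrac\lambda2\|\mathcal X-\mathcal U*_L\mathcal V\|^2+\tfrac12\langle\mathcal X,(A_1+A_2)\mathcal X\rangle\quad\text{s.t. }P_\Omega\mathcal X=P_\Omega\mathcal M. \tag{1}$$
Here $\lambda>0$, and the slices of $\mathcal U$ and $\mathcal V$ have sizes $n_1\times s$ and $s\times n_2$. We call $s$ the width.

### 3.2 Description of the algorithms

We write $\mathcal Y_1,\mathcal Y_2$ for the two auxiliary copies of $\mathcal X$ in [4], and put $\mathcal C^q=\mathcal U^q*_L\mathcal V^q$.

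**Algorithm 1.** Choose $\beta_1,\beta_2>0$, an integer $\nu\ge1$ and a starting point. For $q=0,1,\dots$, do the following.

1. Set
$$\mathcal X^{q+1}=P_\Omega\mathcal M+(\lambda+\beta_1+\beta_2)^{-1}P\Big(\lambda\mathcal C^q+\sum_i(\beta_i\mathcal Y_i^q-\mathcal W_i^q)\Big).$$
2. Starting from the current factors, perform $\nu$ times the sweep
$$U_l\leftarrow\lambda X_l^{q+1}V_l^H(\lambda V_lV_l^H+I)^{-1},\qquad V_l\leftarrow\lambda(\lambda U_l^HU_l+I)^{-1}U_l^HX_l^{q+1}.$$
3. For $i=1,2$, set
$$\mathcal Y_i^{q+1}=(A_i+\beta_iI)^{-1}(\beta_i\mathcal X^{q+1}+\mathcal W_i^q),\qquad \mathcal W_i^{q+1}=\mathcal W_i^q+\beta_i(\mathcal X^{q+1}-\mathcal Y_i^{q+1}).$$

SRdTPD is the case $\nu=1$. We omit its stopping test, which only selects one of these iterates.

Multiplying $\mathcal X,\mathcal Y_i,\mathcal M$ by $\lambda$, multiplying $\mathcal U,\mathcal V$ by $\sqrt\lambda$, and dividing $\alpha_i,\beta_i,\gamma$ by $\lambda$ reduces the model and the algorithm to $\lambda=1$. **We use this normalization from now on.** We consider two variants of Step 2.

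- The *T-SVD variant* sets $\mathcal C^{q+1}=\mathsf D(\mathcal X^{q+1})$.
- The *reset variant* takes $s=n_2$ and sets every $V_l$ to $I$ before performing the $\nu$ sweeps.

For $s\ge\min\{n_1,n_2\}$, eliminating the factors from (1) leaves a strongly convex problem. Its minimizer $\mathcal X^*$ is the unique solution, even among complex tensors, of
$$P_\Omega\mathcal X^*=P_\Omega\mathcal M,\qquad (I+A_1+A_2)P\mathcal X^*=P\,\mathsf D(\mathcal X^*). \tag{2}$$
If all slices of $\mathsf D(\mathcal X^*)$ have rank at most one, then $\mathcal X^*$ is the unique optimal $\mathcal X$ in (1) for every $s\ge1$. This will be the case in our examples.

Define
$$\kappa=\max_{i=1,2}\Big\{\frac{\beta_i+1}{\gamma}+\frac{\gamma+4\alpha_i+1}{\beta_i}\Big\}\ge2,\qquad\rho=\frac{\kappa}{\kappa+1}.$$
We measure a starting point by the number $r\ge0$ given by
$$r^2=\|P\mathcal C^0\|^2+\sum_i\big(\beta_i\|P\mathcal Y_i^0\|^2+\|P\mathcal W_i^0\|^2/\beta_i\big).$$
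A bound on $r$ restricts only the initial values on the missing entries. It does not require the factors to be small or badly conditioned.

## 4 Convergence analysis

Let $x_l^q,c_l^q,y_{i,l}^q,w_{i,l}^q$ be the slices of $P\mathcal X^q,P\mathcal C^q,P\mathcal Y_i^q,P\mathcal W_i^q$, and put
$$\Phi_l^q=\sum_i\big(\beta_i\|y_{i,l}^q\|^2+\|w_{i,l}^q\|^2/\beta_i\big),\qquad\Psi_l^q=\Phi_l^q+\|x_l^q\|^2.$$
Our first estimate is a slice-wise form of the usual ADMM energy inequality [13].

**Proposition 1.** For an arbitrary sequence $\mathcal C^q$, Steps 1 and 3 give
$$\Psi_l^1\le\Phi_l^0+\|c_l^0\|^2,\qquad\Psi_l^{q+1}\le\rho\,(\Phi_l^q+\|c_l^q\|^2)\quad(q\ge1). \tag{3}$$
The same inequalities hold for the difference of two such sequences.

*Proof:* We drop $l$, mark iterate $q+1$ by $+$, and write $\Delta$ for increments. Steps 1 and 3 give
$$w_i^+=A_iy_i^+,\qquad x^+=y_i^++\Delta w_i/\beta_i,\qquad x^+-c+\sum_i(w_i^++\beta_i\Delta y_i)=0.$$
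Pair the last equation with $2x^+$, substitute the second equation in the sum, and use $2\langle x^+,x^+-c\rangle\ge\|x^+\|^2-\|c\|^2$. We obtain
$$\Psi^++\sum_i\Big(2\langle y_i^+,A_iy_i^+\rangle+\|\Delta w_i+\beta_i\Delta y_i\|^2/\beta_i\Big)\le\Phi+\|c\|^2.$$
This proves the first claim.

For $q\ge1$ we have $\Delta w_i=A_i\Delta y_i$, so $\langle\Delta w_i,\Delta y_i\rangle\ge0$. The $i$th summand is therefore at least
$$G_i=\langle y_i^+,A_iy_i^+\rangle+\beta_i\|x^+-y_i^+\|^2.$$
The $i$th term of $\Phi^+$ is at most $(\beta_i/\gamma+(\gamma+4\alpha_i)/\beta_i)G_i$. By the Cauchy–Schwarz inequality, $\|x^+\|^2\le(1/\gamma+1/\beta_1)G_1$. Hence $\Psi^+\le\kappa(G_1+G_2)$, which gives (3). The statement about differences follows by linearity. ∎

The next estimate shows that the factors in Algorithm 1 remember every small input they have received.

**Proposition 2.** In Algorithm 1, for every width, every starting point and every $q\ge1$, we have $\|C_l^q\|\le\|X_l^q\|$ and
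$$\|C_l^q\|\le\|X_l^q\|^{4\nu-1}\prod_{i=1}^{q-1}\|X_l^i\|^{4\nu}. \tag{4}$$
The first inequality also holds for both variants.

*Proof:* For any matrix $V$, we have $\|V^H(VV^H+I)^{-1}\|_{\rm op}\le\min\{1,\|V\|_{\rm op}\}$. Thus the first factor computed has spectral norm at most $\|X_l^1\|$. Each later factor has spectral norm at most that of its predecessor times the norm of the current $X_l$. Consequently,
$$\|U_l^q\|_{\rm op}\le\|X_l^q\|^{2\nu-1}\prod_{i=1}^{q-1}\|X_l^i\|^{2\nu}.$$
After a sweep, $C=U(U^HU+I)^{-1}U^HX$, so $\|C\|\le\min\{1,\|U\|_{\rm op}^2\}\|X\|$. This proves the claims for Algorithm 1 and the reset variant. Thresholding also does not increase the norm of a slice. ∎

Call a set $S$ of slices *closed* if $\Pi$ has no nonzero entry between $S$ and its complement. A subscript $S$ on a norm, on $r$ or on $\Psi$ means that the defining sum is taken over $l\in S$.

**Proposition 3.** For all three algorithms, every closed $S$ and every $q\ge1$,
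$$\|\mathcal X^q\|_S\le r_S+\sqrt{\kappa+1}\,\|\mathcal M\|_S.$$

*Proof:* The restriction of $\Pi$ to $S$ is an orthogonal projection. Hence
$$\|P\mathcal C^q\|_S^2\le\|\mathcal X^q\|_S^2\le\|P\mathcal X^q\|_S^2+\|\mathcal M\|_S^2.$$
By (3), $\Psi_S^1\le r_S^2$ and $\Psi_S^{q+1}\le\rho(\Psi_S^q+\|\mathcal M\|_S^2)$. Induction gives $\Psi_S^q\le\max\{r_S^2,\kappa\|\mathcal M\|_S^2\}$, and the claim follows. ∎

**Theorem 1.** Let $\Omega$ be a pair mask, and put $\Gamma=r+\sqrt{\kappa+1}\,\|\mathcal M\|$. Then $\|\mathcal X^*\|\le\sqrt{\kappa+1}\,\|\mathcal M\|$, and the following hold for all $q\ge1$.

(a) The T-SVD variant satisfies $\|\mathcal X^q-\mathcal X^*\|\le\rho^{(q-1)/2}\Gamma$.

(b) If $0<\eta\le1/\max\{2,\Gamma\}$ and $\nu\ge3\eta^{-3}$, the reset variant satisfies
$$\|\mathcal X^q-\mathcal X^*\|\le\rho^{(q-1)/2}\Gamma+6\kappa N\sqrt{n_1}\,\eta.$$

*Proof:* By (2), the constant sequence with $\mathcal X=\mathcal Y_i=\mathcal X^*$, $\mathcal W_i=A_i\mathcal X^*$ and $\mathcal C=\mathsf D(\mathcal X^*)$ satisfies Steps 1 and 3. As in Proposition 3, its total energy obeys $\Psi^*\le\rho(\Psi^*+\|\mathcal M\|^2)$, so $\Psi^*\le\kappa\|\mathcal M\|^2$. Both $\|\mathcal X^*\|^2$ and the value of $r^2$ for this sequence are at most $\Psi^*+\|\mathcal M\|^2$.

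Let $d_q^2$ be the sum of the $\Psi_l^q$ for the difference between the iterates and this constant sequence. Then $d_1\le\Gamma$. Suppose that $\|\mathcal C^q-\mathsf D(\mathcal X^q)\|\le\zeta$ for all $q\ge1$. Since $\mathsf D$ is nonexpansive and $\mathcal X^q-\mathcal X^*$ vanishes on $\Omega$, (3) gives $d_{q+1}\le\sqrt\rho\,(d_q+\zeta)$. Therefore
$$\|\mathcal X^q-\mathcal X^*\|\le d_q\le\rho^{(q-1)/2}\Gamma+3\kappa\zeta.$$
Taking $\zeta=0$ proves (a).

For (b), sweeps started at $V=I$ act separately on each singular value $\sigma$ of a slice, and $\sigma\le1/\eta$ by Proposition 3. They replace $\sigma$ by $\phi(\sigma)=\sigma h_{2\nu-1}/(1+h_{2\nu-1})$, where
$$h_0=1,\qquad h_{i+1}=\sigma^2h_i/(1+h_i)^2.$$

First let $1+\eta\le\sigma\le1/\eta$. In the variable $z=\log h$, the recursion has derivative $-\tanh(z/2)$ and fixed point $z^*=\log(\sigma-1)$, with $|z^*|\le\log(1/\eta)$. The iterates stay within $|z^*|$ of $z^*$, where the derivative has modulus at most $1-\eta^2$. Thus
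$$|\phi(\sigma)-(\sigma-1)|\le\sigma|z_{2\nu-1}-z^*|\le\eta^{-2}\exp(-\eta^2\nu)\le\eta.$$

For $\sigma\le1+\eta$, all $h_i$ lie in $[0,1]$, where the recursion is nondecreasing in both $h$ and $\sigma$. Hence $0\le\phi(\sigma)\le\phi(1+\eta)\le2\eta$.

In both cases $|\phi(\sigma)-(\sigma-1)_+|\le2\eta$. There are at most $N^2n_1$ singular values, so we may take $\zeta=2\eta N\sqrt{n_1}$. ∎

## 5 Lower bounds

We shall arrange some slices in a chain, with the observed data feeding only its center. A slice that the signal has not reached receives inputs of size about $\exp(-q/\tau)$ at time $q$, where $\tau$ is comparable to $\kappa$. By (4), its factors are about $\exp(-T^2/\tau)$ after $T$ iterations. Their growth rate is bounded, so this slice then holds up the next one for a time of order $T^2$.

### 5.1 Design of the mask and the data

Let $n\ge2$, let $m>4n$, and let $N$ be a multiple of $m$. Elements of $\mathbb Z_m$ are represented by integers of least absolute value. The set $\Omega_o\subset\mathbb Z_N$ of observed destinations for origin $o$ will depend only on $o$ modulo $m$. Let $\psi_b$ be row $b$ of $L_4$; the row $\psi_0$ will be positive. Define
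$$p(o)=\sum_{e\in\Omega_o}\psi_0(e)^2,\qquad t(a)=\frac1m\sum_{o\in\mathbb Z_m}(1-p(o))\exp(-2\pi\mathrm i\,ao/m).$$
For the DFT, $p(o)$ is the fraction of observed destinations. Our target is
$$p^\circ(o)=\tfrac12\big(n^{-2}+(1-n^{-2})\sin^2(\pi o/m)\big).$$
The corresponding sequence $t^\circ$ is nonnegative and supported on $\{-1,0,1\}$. It has sum $1-n^{-2}/2$, and $t^\circ(\pm1)=(1-n^{-2})/8\ge1/16$.

**Proposition 4.** Let $0<\delta\le n^{-12}$, and consider the two cases

- (A) $m=\operatorname{lcm}(1,\dots,2n)=2^{O(n)}$;
- (B) $m=5n$.

There is an absolute constant $c_0\ge3$ with the following property. For every multiple $N$ of $m$ with $N\ge c_0(m/\delta)^3$, there are sets $\Omega_o$ and a matrix $L_4=FO$ with $\psi_0>0$ such that
$$t(a)=0\quad(2\le|a|\le2n), \tag{5}$$
$$\|t-t^\circ\|_1\le\delta,\qquad\Big|\sum_{e\in\Omega_o}\psi_b(e)\psi_0(e)\Big|\le\delta\quad(b\ne0,\ o\in\mathbb Z_m). \tag{6}$$
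In case (A), $L_4=F$. In case (B), $\|L_4-F\|_{\rm op}\le\delta$.

*Proof:* Given any prescribed cardinalities, take the $\Omega_o$ to be initial segments of one uniformly random ordering of $\mathbb Z_N$. We use Hoeffding's inequality for sampling without replacement [14]. It says that the sum of at most $N$ samples from a population in $[-1,1]$ with mean zero exceeds $v$ in modulus with probability at most $2\exp(-v^2/(2N))$. Apply it to real and imaginary parts with $v=N^{2/3}/2$. Since $4N^2\exp(-N^{1/3}/8)<1$ for large $N$, some ordering satisfies
$$\Big|\frac1N\sum_{e\in\Omega_o}\exp(-2\pi\mathrm i\,be/N)\Big|\le N^{-1/3}\quad\text{for all }o\text{ and all }b\ne0. \tag{7}$$

In case (A), let $Q$ be the orthogonal projection of functions on $\mathbb Z_m$ onto the frequencies coprime to $m$. The entries of $mQ$ are Ramanujan sums, hence integers. Let $\bar p$ be the mean of $p^\circ$. The function $p^\circ-\bar p$ has only the frequencies $\pm1$, so $Q$ fixes it.

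Round $p^\circ-\bar p$ to a function $f$ with values in $(m/N)\mathbb Z$, round $\bar p$ to $\bar p'\in N^{-1}\mathbb Z$, and put $p=\bar p'+Qf$. Then $Np$ is integer valued. Each Fourier coefficient of $p-p^\circ$ has modulus at most $m/N$, so $\|t-t^\circ\|_1\le m^2/N\le\delta$. In particular $0<p<1$, and we can prescribe $|\Omega_o|=Np(o)$. Every integer between $2$ and $2n$ divides $m$, which gives (5). The rest of (6) follows from (7).

In case (B), prescribe $|\Omega_o|=\lfloor Np^\circ(o)\rfloor$. The distinct values of $p^\circ$ cut $[0,1]$ into at most $m+1$ intervals, whose lengths $\ell_j$ are at least a constant times $m^{-2}$. The nested sets $\Omega_o$ therefore cut $\mathbb Z_N$ into corresponding nonempty layers $I_j$, with $|\ell_j-|I_j|/N|\le1/N$. Put $\psi_0=(\ell_j/|I_j|)^{1/2}$ on $I_j$. This is a unit vector, it gives $p=p^\circ$ exactly, and
$$\|\psi_0-N^{-1/2}\mathbf 1\|^2=\sum_j\Big(\sqrt{\ell_j}-\sqrt{|I_j|/N}\Big)^2\le\frac{m+1}N.$$
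Let $O$ be the plane rotation that takes $\psi_0$ to $N^{-1/2}\mathbf 1$. Then $FO$ has row zero equal to $\psi_0$, and $\|O-I\|_{\rm op}\le\sqrt{(m+1)/N}$. By (7), the sums in (6) are at most $N^{-1/3}+2\sqrt{(m+1)/N}\le\delta$. ∎

Now fix numbers $R\ge1$, $g\ge1$ and $\tau\ge\kappa+1$. Apply Proposition 4 with
$$B=100n^2g\tau,\qquad\delta=B^{-6},\qquad J=\lceil400R^2B^{10}\rceil,\qquad N=Jm\lceil c_0(m/\delta)^3\rceil. \tag{8}$$
Let $E$ be the $n_1\times n_2$ matrix with all entries $(n_1n_2)^{-1/2}$. It has rank one and norm one, and $A_iE=\gamma E$. Define
$$\mathcal M(:,:,o,e)=\frac{\psi_0(e)}{\sqrt N\,p(o)}\Big(\sum_kg_k\exp(2\pi\mathrm i\,ko/N)\Big)E,\qquad g_k=g(1-|k|/J)_+. \tag{9}$$
The sum is a multiple of the Fejér kernel. Thus $\mathcal M$ is an outer product of four nonnegative vectors.

We next describe this instance in the transform domain. We have
$$\Pi_{(f,b),(f',b')}=\frac1N\sum_{o\in\mathbb Z_N}\exp(-2\pi\mathrm i(f-f')o/N)\sum_{e\notin\Omega_o}\psi_b(e)\overline{\psi_{b'}(e)}.$$
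By periodicity, this vanishes unless $N/m$ divides $f-f'$. So, for each residue $k$ modulo $N/m$, the slices $(k+aN/m,b)$ form a closed set, which we call *block* $k$. We take $k$ of least absolute value, and we label the slices of a block by $(a,b)\in\mathbb Z_m\times\mathbb Z_N$. Within each block:

- the entry of $\Pi$ in row $(a,0)$ and column $(a',0)$ is $t(a-a')$;
- for each $b\ne0$, the submatrix with rows $(\cdot,b)$ and columns $(\cdot,0)$ is circulant, and its spectral norm is at most $\delta$ by (6) and the orthogonality of $\psi_b$ and $\psi_0$.

Write $*$ for convolution on $\mathbb Z_m$ and $\mathbf e_0$ for its unit. For $0<\theta\le1$, put $\mu_\theta=\sum_{j\ge0}\theta^jt^{*j}$, and define $\mu_\theta^\circ$ from $t^\circ$ in the same way. We have $\|t\|_1\le1-n^{-2}/4$ and $\mu_\theta-\mu_\theta^\circ=\theta\mu_\theta*(t-t^\circ)*\mu_\theta^\circ$. Hence
$$\|\mu_\theta\|_1\le4n^2,\qquad\|\mu_\theta-\mu_\theta^\circ\|_1\le8n^4\delta\le1/g. \tag{10}$$

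The sequence $\mu=\mu_1$ consists of the Fourier coefficients of $1/p$. The Poisson kernel formula gives
$$\mu_1^\circ(a)=2n\sum_{a'\equiv a\ (\mathrm{mod}\ m)}u^{|a'|},\qquad u=\frac{n-1}{n+1}\le\exp(-2/n).$$
Thus $\mu_1^\circ(a)\le4n/(1-u^m)$, and $\|\mu_1^\circ\|^2\ge4n^2\sum_{a\in\mathbb Z}u^{2|a|}\ge2n^3$. By (10),
$$|\mu(a)|\le5n,\qquad\|\mu\|^2\ge n^3. \tag{11}$$

Since $N/m>2J$, the slice $(a,0)$ of $\mathcal M$ in block $k$ is $g_k\mu(a)E$. All slices with $b\ne0$ vanish. As $\sum_kg_k^2\ge Jg^2/2$, we obtain
$$\tfrac12Jg^2\|\mu\|^2\le\|\mathcal M\|^2\le2J(4n^2g)^2. \tag{12}$$
Finally, $\mu-t*\mu=\mathbf e_0$. Therefore, in each block,
$$(P_\Omega\mathcal M)_{(a,0)}=g_k\mathbf e_0(a)E,\qquad\|(P_\Omega\mathcal M)_{(a,b)}\|\le4n^2g\delta\le B^{-5}\quad(b\ne0). \tag{13}$$

### 5.2 The minimizer

**Proposition 5.** Put $\theta=1/(1+2\gamma)$. For the instance (8)–(9), every slice of $\mathsf D(\mathcal X^*)$ is a multiple of $E$, and
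$$\|\mathcal X^*-\mathcal M\|\le\big(10n^2\gamma+8\sqrt{n/g}\big)\|\mathcal M\|. \tag{14}$$
Moreover, the slice $(n,0)$ of $\mathcal X^*$ in block $k$ has norm at least $g_k(\theta/16)^n-5n^2$.

*Proof:* Convolution by $t$ is Hermitian, with norm at most $1-n^{-2}/4$. For block $k$, let $z\in\mathbb C^m$ minimize the strongly convex function
$$\tfrac12\langle z,z-\theta t*z\rangle-\langle g_k\mathbf e_0,z\rangle+\|z\|_1.$$
Then
$$z-\theta t*z+\xi=g_k\mathbf e_0\quad\text{for some }\xi\in\partial\|z\|_1. \tag{15}$$
Equivalently, $z$ is the entrywise soft thresholding of $g_k\mathbf e_0+\theta t*z$. In particular, $\|z\|\le4n^2g_k$.

Let $\mathcal C$ have slices $z(a)E$ at $(a,0)$ and zero elsewhere, and put $\mathcal X=P_\Omega\mathcal M+\theta P\mathcal C$. By (13), the slice $(a,0)$ of $\mathcal X$ is $(g_k\mathbf e_0+\theta t*z)(a)E$. Its other slices have norm at most $8n^2g\delta<1$. Hence $\mathsf D(\mathcal X)=\mathcal C$, and (2) shows that $\mathcal X=\mathcal X^*$.

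Put $y=g_k\mu$ and $d=z-y$. By (15),
$$d-\theta t*d=-\xi-(1-\theta)t*y.$$
Pairing with $d$, and using $-\langle\xi,d\rangle\le\|y\|_1\le4n^2g$, gives
$$\frac{\|d\|^2}{4n^2}\le4n^2g+2\gamma\|y\|\|d\|,\qquad\text{so}\qquad\|d\|\le8n^2\gamma\|y\|+4n^2\sqrt g.$$
Since $\mathcal X^*-\mathcal M=P(\theta\mathcal C-\mathcal M)$, the error in this block is at most $10n^2\gamma\|y\|+4n^2\sqrt g$. It is zero when $g_k=0$. Combining the fewer than $2J$ remaining blocks, and using (11) and (12), gives (14).

Finally, $z=\mu_\theta*(g_k\mathbf e_0-\xi)$, where $\|\xi\|_\infty\le1$. Also $\mu_\theta^\circ(n)\ge(\theta t^\circ(1))^n\ge(\theta/16)^n$. By (10), $|z(n)|\ge g_k(\theta/16)^n-1-4n^2$. The corresponding slice of $\mathcal X^*$ has norm at least $|z(n)|$. ∎

### 5.3 Squaring of the waiting time

Call the slices $(a,0)$ with $|a|\le n$ *inner*, and give them *level* $|a|$. Call all other slices *outer*, and give them level $n$. Define
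$$\Lambda=14\tau\log B,\qquad T_1=1,\qquad T_{j+1}=2T_j+\lceil T_j^2/\Lambda\rceil.$$
For $j_0=\lceil\log_2\Lambda\rceil+2$, we have $T_{j_0}\ge2\Lambda$ and $2^{j_0}\le8\Lambda$. Since $T_{j+1}/\Lambda\ge(T_j/\Lambda)^2$, it follows that
$$T_j\ge2^{2^j/(8\Lambda)}\qquad(j\ge j_0). \tag{16}$$

**Proposition 6.** Run Algorithm 1 on the instance (8)–(9), with any $s$ and $\nu$. Let $S$ be a block with $r_S\le B^{-5}$. Then every slice $l\in S$ of level $j\ge1$ satisfies $\|X_l^q\|\le B^{-4}$ for $1\le q\le T_j$.

*Proof:* Propositions 2 and 3 give $\|\mathcal C^q\|_S\le\|\mathcal X^q\|_S\le B$ for all $q\ge1$. Put $\epsilon_q=B^{-4}\exp(-q/(4\tau))$. We prove the following statements by induction on $q\le T_n$.

- (i) If $l$ is inner of level $j\ge1$ and $q\le T_j$, then $\Psi_l^q\le\epsilon_q^2/4$.
- (ii) If $l$ is outer, then $\Psi_l^q\le B^{-8}/4$.

By (13), they imply $\|X_l^q\|\le\epsilon_q$ and $\|X_l^q\|\le B^{-4}$, respectively, and hence the proposition. They hold for $q=1$, because $\Psi_l^1\le r_S^2\le B^{-10}$. Assume that they hold up to some $q<T_n$.

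*Step 1: the outer products.* By (4) and (ii), $\|C_l^q\|\le B^{-8q}\|X_l^q\|$ for outer $l$. Therefore
$$\Big(\sum_{l\text{ outer}}\|C_l^q\|^2\Big)^{1/2}\le B^{1-8q}\le\epsilon_q/B. \tag{17}$$

*Step 2: the inner products.* We claim that
$$\|C_l^q\|\le\epsilon_q/B\quad\text{if $l$ is inner of level $j\ge1$ and $q<T_{j+1}$.} \tag{18}$$
For $q\le T_j$, (4) gives the stronger bound $\epsilon_q^3$. Otherwise, put $v=q-T_j$. Then
$$v\le T_j+\frac{T_j^2}{\Lambda}\le\frac35\Big(4T_j+\frac{T_j^2}{8\tau\log B}\Big)\le\frac35\sum_{i=1}^{T_j}\log_B\frac1{\epsilon_i}.$$
Thus $B^{5v}\prod_{i\le T_j}\epsilon_i^3\le1$. In (4), use the bound $\epsilon_i$ up to time $T_j$ and the bound $B$ afterwards. This gives
$$\|C_l^q\|\le\frac1B\Big(B^{4v}\prod_{i\le T_j}\epsilon_i^4\Big)^\nu\le\frac1B\big(B^{-v}\epsilon_{T_j}\big)^\nu\le\frac{\epsilon_q}B,$$
which proves (18).

*Step 3: the next inputs.* Each row of $\Pi$ has Euclidean norm at most one. By (17), the outer slices contribute at most $\epsilon_q/B$ to any $c_l^q=\sum_{l'}\Pi_{ll'}C_{l'}^q$.

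Let $l$ be inner of level $j\ge1$ with $q+1\le T_j$. Then $j\ge2$. By (5), the only inner slices that contribute to $c_l^q$ are $l$ and its neighbors. They have level at least $j-1$, so (18) applies to them. Since $\|t\|_1\le1$, we get
$$\|c_l^q\|\le2\epsilon_q/B.$$

Now let $l=(a,b)$ be outer. If $b\ne0$, the inner slices contribute at most $\delta B$. If $b=0$, their contribution through $t-t^\circ$ is at most $\delta B$. Their contribution through $t^\circ$ comes only from level $n$, and it is at most $\epsilon_q/B$ by (18). In both cases,
$$\|c_l^q\|\le3B^{-5}.$$

*Step 4: closing the induction.* Suppose that $\Psi_l^q\le\epsilon^2/4$ and $\|c_l^q\|\le3\epsilon/B$. Since $\rho\le\exp(-1/\tau)$ and $36/B^2\le1/(2\tau)$, (3) yields
$$\Psi_l^{q+1}\le\exp(-1/\tau)\Big(1+\frac{36}{B^2}\Big)\frac{\epsilon^2}4\le\exp\Big(-\frac1{2\tau}\Big)\frac{\epsilon^2}4.$$
Taking $\epsilon=\epsilon_q$ proves (i) at time $q+1$. Taking $\epsilon=B^{-4}$ proves (ii). ∎

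Call a block *good* if $r_S\le B^{-5}$. The numbers $r_S^2$ sum to $r^2$. Hence, for every starting point with $r\le R$,
$$\text{at most }R^2B^{10}\le J/400\text{ blocks are not good.} \tag{19}$$

### 5.4 The two separations

**Theorem 2.** There are absolute constants $c_1,c_2>0$ with the following property. Let $n$ be large enough, let $R\ge1$, and let $n_1,n_2$ be arbitrary. Each of the following two settings can be realized:

- (A) $L_3=L_4=F$ and $N\le2^{c_2n}R^2$;
- (B) $L_3=F$, $\|L_4-F\|_{\rm op}\le n^{-12}$ and $N\le n^{c_2}R^2$.

In each setting there are a pair mask and a nonnegative rank-one tensor $\mathcal M$, with $\|\mathcal M\|\le n^{c_2}R$, for which the following statements hold whenever $\lambda=1$, $\gamma=n^{-3}$, $\kappa\le n^4$ and $r\le R$.

(a) At every width, (1) has the same unique optimal tensor $\mathcal X^*$, and $\|\mathcal X^*-\mathcal M\|\le18\|\mathcal M\|/n$.

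(b) For every width $s$ and every $\nu\ge1$, Algorithm 1 satisfies
$$\|\mathcal X^q-\mathcal M\|\ge0.99\,\|\mathcal M\|\qquad\text{for all }1\le q\le2^{2^{c_1n}}.$$

(c) The T-SVD variant satisfies $\|\mathcal X^q-\mathcal M\|\le0.01\|\mathcal M\|$ for all $q\ge c_2n^4\log n$. So does the reset variant if $\nu\ge(n_1N)^{c_2}$.

*Proof:* Take $g=n^3$ and $\tau=n^4+1$ in (8)–(9). Then $B=O(n^9)$, and the size bounds follow from (8) and (12). Part (a) follows from Proposition 5.

For (b), put $j=\lfloor n/10^4\rfloor$. Let $Z$ be the set of slices that have level at least $j$ and lie in good blocks. By (11), the slices of level below $j$ carry a fraction at most $50j/n\le1/200$ of $\|\mathcal M\|^2$. By (12) and (19), the blocks that are not good also carry a fraction at most $1/200$. Hence $\|\mathcal M\|_Z^2\ge0.99\|\mathcal M\|^2$.

For $1\le q\le T_j$, Proposition 6 and (10) give
$$\sum_{l\in Z}|\langle X_l^q,M_l\rangle|\le B^{-4}\cdot2J\cdot4n^2g\le2JB^{-3}.$$
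Since $\|\mathcal M\|^2\ge J$, we conclude that
$$\|\mathcal X^q-\mathcal M\|^2\ge0.99\|\mathcal M\|^2-4JB^{-3}\ge0.99^2\|\mathcal M\|^2.$$
Here $\Lambda=O(n^4\log n)$, so (16) gives $T_j\ge2^{2^{c_1n}}$ for large $n$.

For (c), note that $R\le\|\mathcal M\|$, so $\Gamma=O(n^2\|\mathcal M\|)$. Now combine (a) with Theorem 1. For the reset variant, take $\eta^{-1}=\max\{2,\Gamma,6\kappa N\sqrt{n_1}\}$. This is polynomial in $n_1N$, and it makes the additional error at most $1\le\|\mathcal M\|/n$. ∎

**Remark 1.** The choice $\alpha_i=\gamma$ and $\beta_i=26\gamma$ has $\kappa\le n^4$ for large $n$. It also satisfies
$$\beta_i(\beta_i+\gamma)>2(\gamma+4\alpha_i)^2,\qquad\beta_i\gamma>(\gamma+4\alpha_i)^2,$$
which imply the hypotheses of Theorems 2 and 3 in [4]. The lower bound therefore applies within the range where convergence was proved. For fixed $R$, it is exponential in a power of $N$ in setting (A), and doubly exponential in a power of $N$ in setting (B).

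**Remark 2.** Parts (b) and (c) can be applied with the same width $s=n_2$ and the same $\nu$. The two SVD-free algorithms then differ only in whether $\mathcal V$ is kept between iterations. Thus the delay is caused by the warm start.

Theorem 2 lets $\gamma$ tend to zero so that the minimizer is close to the true traffic. The next result shows that no fixed choice of parameters removes the separation, including the choices used in the experiments of [4].

**Theorem 3.** Fix any positive $\lambda,\gamma,\alpha_1,\alpha_2,\beta_1,\beta_2$ and any $R\ge1$, and use the DFT. There are $c_3,c_4>0$, depending only on these numbers, with the following property. For every small enough $\varepsilon>0$ and all $n_1,n_2$, there are a pair mask and a nonnegative rank-one tensor $\mathcal M$, with $N\le\varepsilon^{-c_4}$ and $\|\mathcal M\|\le\varepsilon^{-c_4}$, such that $\mathcal X^*$ is optimal at every width. From every starting point with $r\le R$:

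(a) Algorithm 1, with any $s$ and $\nu$, satisfies $\|\mathcal X^q-\mathcal X^*\|>\varepsilon\|\mathcal X^*\|$ for all $1\le q\le2^{\varepsilon^{-c_3}}$.

(b) The T-SVD variant satisfies $\|\mathcal X^q-\mathcal X^*\|\le\varepsilon\|\mathcal X^*\|$ for all $q\ge c_4\log(1/\varepsilon)$.

*Proof:* Normalize $\lambda=1$, and use case (A) of the construction with
$$\tau=\kappa+1,\qquad\theta=1/(1+2\gamma),\qquad g=20n^2(16/\theta)^n.$$
Then $B$, $J$ and $N$ are all $2^{O(n)}$. By Theorem 1 and (12),
$$\|\mathcal X^*\|\le\sqrt\tau\,\|\mathcal M\|\le\sqrt{2J}\,B.$$
Choose $n=\lfloor c\log(1/\varepsilon)\rfloor$, with $c>0$ so small that $\sqrt{2J}\,B<1/\varepsilon$. The size bounds follow, and Proposition 5 gives optimality at every width.

By (19), some block with $|k|\le J/2$ is good. In that block $g_k\ge g/2$, so the slice $(n,0)$ of $\mathcal X^*$ has norm at least $5n^2$ by Proposition 5. By Proposition 6, the same slice of $\mathcal X^q$ has norm at most $B^{-4}$ for $1\le q\le T_n$. For these $q$,
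$$\|\mathcal X^q-\mathcal X^*\|\ge1>\varepsilon\|\mathcal X^*\|.$$
Now $\Lambda=O(n)$, so (16) gives $T_n\ge2^{\varepsilon^{-c_3}}$. This proves (a).

Part (b) follows from Theorem 1(a), because $\rho$ is fixed, $\|\mathcal X^*\|\ge1$ and $\Gamma\le R+1/\varepsilon$. ∎

## 6 Conclusion

This study shows that the convergence theorem for SRdTPD cannot be strengthened to a polynomial bound on the time needed to approach the minimizer. Over the class of unitary transforms allowed in [4], even a bound exponential in a polynomial of the problem size is false. Wider factors and additional sweeps do not help. For pair masks, both thresholding and the reset variant have polynomial guarantees.

The hard instances are very large, their masks are chosen adversarially, and the proof uses the exact cancellations in (5) and (13). They therefore do not contradict the running times reported in [4]. We have not proved an upper bound for SRdTPD. It remains open whether doubly exponential time is the worst possible from a generic starting point, and whether the unperturbed DFT admits a lower bound that is doubly exponential in a power of $N$.
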